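# Computing the log-concave maximum likelihood estimator at rate 1/T², with polylogarithmic dependence on the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-concave maximum likelihood estimator of $n$ points in $\mathbb R^d$ minimizes a non-smooth convex function of $n$ variables. Chen, Mazumder and Samworth gave smoothing algorithms whose objective error after $T$ iterations is of order $1/T$, with a constant exceeding $n^{(d+3)/2}$. We give a smoothing algorithm whose error is of order $d^5/T^2$, up to logarithmic factors, after a burn-in that is polynomial in $d$ and those factors. The bound holds for every data set, with high probability and in expectation, and the sample size enters the iteration count only through its logarithm. As in the earlier algorithms, an iteration solves one convex program at each point of an integration grid. The proof combines a growth inequality for the objective, whose constant does not depend on $n$, with a first-order method that adapts the amount of smoothing to each data point and each grid point.

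## 1 Introduction

Log-concavity is a shape constraint under which a multivariate density can be estimated by maximum likelihood, with no bandwidth to choose. For $d\ge2$, the maximum likelihood estimator (MLE) has squared Hellinger risk of order $n^{-2/(d+1)}$ up to a logarithm, which is the minimax rate (Kim and Samworth, 2016; Kur et al., 2019). Its computation is less well understood; see Samworth (2025) for a survey.

Cule et al. (2010) computed the multivariate MLE by a subgradient-type method that triangulates the convex hull of the data at every step. Axelrod et al. (2019) gave a polynomial-time algorithm, which reaches accuracy $\varepsilon$ in $\tilde O(n^4d^2/\varepsilon^2)$ stochastic subgradient steps. Chen, Mazumder and Samworth (2024), henceforth CMS, improved the dependence of the number of iterations on $\varepsilon$ by smoothing the objective and using large integration grids.

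To state their result and ours, let $x_1,\dots,x_n\in\mathbb R^d$ be distinct points whose convex hull $C_n$ has non-empty interior. For $\phi\in\mathbb R^n$ and $x\in C_n$, the lower convex envelope is the value of the linear program (LP)
$$\operatorname{cef}[\phi](x):=\min_{\alpha\in E(x)}\alpha^\top\phi,\qquad E(x):=\Big\{\alpha\ge0:\sum_i\alpha_i=1,\ \sum_i\alpha_ix_i=x\Big\}.\tag{1}$$
Write $\bar\phi:=n^{-1}\sum_i\phi_i$, and put
$$I(\phi):=\int_{C_n}e^{-\operatorname{cef}[\phi]},\qquad f(\phi):=\bar\phi+I(\phi),\qquad p_\phi:=\frac{e^{-\operatorname{cef}[\phi]}}{I(\phi)}.$$
The function $f$ is convex and has a unique minimizer $\phi^*$. Moreover, $I(\phi^*)=1$ and the MLE is $\hat p_n=p_{\phi^*}$ (Cule et al., 2010). We measure the objective error after normalization:
$$\mathcal E(\phi):=f\big(\phi+\log I(\phi)\mathbf 1\big)-f(\phi^*)=\bar\phi+\log I(\phi)-\bar\phi^*.$$
This quantity is unchanged when a constant is added to $\phi$, and is at most $f(\phi)-f(\phi^*)$. It bounds the amount by which the average log-likelihood of $p_\phi$ falls short of that of $\hat p_n$.

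An iteration of the CMS algorithm solves a perturbed or regularized version of (1) at every point of a grid. These problems can be solved in parallel. Theorem 1 of CMS bounds the objective error after $T$ iterations by $\tilde O(C_{n,d}/T)$. However large the grids are, the constant in that bound satisfies $C_{n,d}\ge n^{(d+3)/2}$: it contains a diameter of at least $n^{3/2}$ and a smoothing constant of at least $n^{d/2}$.

We improve both the exponent and the constant, showing that
$$\tilde O\big(d^{5/2}\varepsilon^{-1/2}+d^{7/2}\big)$$
iterations suffice for $\mathcal E(\phi)\le\varepsilon$. Section 2 shows that any suboptimal $\phi$ can be improved by a move that is small on average, over both the data and the density $p_\phi$. Section 3 describes an algorithm whose cost is governed by these two averages, in place of a diameter. Section 4 gives its guarantees. All proofs are in Appendix A.

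**Notation.** Inequalities between vectors, minima $\wedge$, maxima $\vee$ and products $\circ$ are coordinatewise. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides a universal power of a logarithm. We fix $\varepsilon\in(0,1)$ and set
$$\Lambda:=\log(2n/\varepsilon),\qquad A:=2d+2+d\log(2nd),\qquad H:=8\{A+\log(400/\varepsilon)\}.$$
Since $d<n$, we have $H=O(d\Lambda)$ and $\log H=O(\Lambda)$. For $u,u'\in\mathbb R^n$, let
$$d_{\rm H}^2(u,u'):=\int_{C_n}\big(e^{-\operatorname{cef}[u]/2}-e^{-\operatorname{cef}[u']/2}\big)^2.$$

## 2 The local structure of the optimization problem

We begin with elementary bounds, related to Lemma 2 of Axelrod et al. (2019) and Proposition 1 of CMS.

**Proposition 1.** *Let $I(\phi)=1$, $a:=\min_i\phi_i$ and $\varphi:=\operatorname{cef}[\phi]$. Then*

*(a) $\int e^{(\varphi-a)/2}p_\phi\le2^d$ and $\bar\phi-a\le2d+2\mathcal E(\phi)$;*

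*(b) $\min_i\phi_i^*\ge a-2d-\mathcal E(\phi)$;*

*(c) $\mathcal E(0)\le1+d\log(2nd)$.*

The next result says that the objective grows quadratically near $\phi^*$ in the normalized $\ell_1$ distance, with a constant that is free of $n$.

**Proposition 2.** *If $I(\phi)=1$, then $\mathrm{KL}(\hat p_n,p_\phi)\le\mathcal E(\phi)$ and*
$$\frac1n\|\phi-\phi^*\|_1\le46d\big\{\mathcal E(\phi)+\mathcal E(\phi)^{1/2}\big\}.$$

For the rest of this section and in Section 3.1, fix $\phi$ with $I(\phi)=1$ and $\mathcal E(\phi)\le A-2d$, and let $a$ and $\varphi$ be as in Proposition 1. Fix also a tolerance $\tau\in[\varepsilon/4,1]$, and put $\eta:=\tau/H$. Outlying data points can have very large values of $\phi_i$, so we give each coordinate its own scale $\sigma_i$. Define
$$\sigma:=\phi+(A-a)\mathbf 1,\quad s:=\operatorname{cef}[\sigma],\quad \mathcal K:=\{x\in C_n:s(x)\le H\},\quad \underline\phi:=\phi-\sigma/H.\tag{2}$$
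Proposition 1 gives
$$A\le\sigma_i\le3An,\qquad\bar\sigma\le3A,\qquad\phi^*\ge\phi-\sigma.\tag{3}$$

**Proposition 3.** *Suppose that $\mathcal E(\phi)\ge\tau$. There exist $u^\circ$ with $\underline\phi\le u^\circ\le\phi+2000\sigma$ and a measurable function $M:C_n\to[0,2000]$ such that*

*(a) $f(u^\circ)\le f(\phi)-0.9\eta$;*

*(b) $n^{-1}\|u^\circ-\phi\|_1\le92d\sqrt\eta$;*

*(c) $\operatorname{cef}[u^\circ\wedge(\phi+M(x)\sigma)](x)=\operatorname{cef}[u^\circ](x)$ for almost every $x\in C_n$;*

*(d) $\int Mp_\phi=O(\Lambda\sqrt\eta)$.*

Thus a decrease of order $\eta$ is available from a move whose average size is of order $\sqrt\eta$. Some coordinates may have to rise much further. Parts (c) and (d) say that, at a typical $x$, the envelope is unaffected if all rises are capped at order $\sqrt\eta$ on the scale $\sigma$.

## 3 Computing the estimator

The algorithm runs in stages. Each stage draws a grid from the current density, and approximately minimizes the resulting discretized objective over $u\ge\underline\phi$.

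### 3.1 Discretizing the objective

Draw $\xi_1,\dots,\xi_N$ independently from $p_\phi$, and let
$$\hat f(u):=\bar u-\bar\phi+\frac1N\sum_{j:\,\xi_j\in\mathcal K}e^{\varphi(\xi_j)-\operatorname{cef}[u](\xi_j)}.$$
Write $\Delta(u):=f(u)-f(\phi)$ and $\hat\Delta(u):=\hat f(u)-\hat f(\phi)$.

**Proposition 4.** *Suppose in addition that $\mathcal E(\phi)\le A\tau$. With probability at least $1-2(1+6000n/\eta)^n\exp\{-N\eta/(10^6H^2)\}$, every $u\ge\underline\phi$ with $\bar u\le\bar\phi+2$ satisfies*
$$|\hat\Delta(u)-\Delta(u)|\le0.01|\Delta(u)|+0.03\eta.$$

We will express the minimization of $\hat f$ as the unconstrained minimization of a function of the form
$$F(y)=v^\top y+\sum_{j\in J}\Psi_j(y),\qquad\Psi_j(y):=\max_{\pi\in\Pi_j}\{h_j(\pi)-\pi^\top y\}.\tag{4}$$

**Assumption 1.** *The set $J$ is finite and $v\in(0,\infty)^n$. Each $\Pi_j$ is a non-empty compact convex subset of $\{\pi\ge0:\|\pi\|_1\le m_j\}$, where $m_j>0$. Each $h_j$ is concave and continuous on $\Pi_j$. Finally, $m:=\sum_jm_j\ge\|v\|_1$.*

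Substitute $u=\phi+\sigma\circ y$ and take $v:=\sigma/n$. We use two kinds of terms.

*Grid terms.* For each $\xi_j\in\mathcal K$, let $m_j:=3H/N$. Let $\Pi_j$ consist of the vectors $\pi=\sigma\circ\mu/N$ for which
$$\mu\ge0,\qquad\sum_i\mu_i(x_i-\xi_j)=0,\qquad\sigma^\top\mu\le3H.$$
With $q:=\sum_i\mu_i$, put $h_j(\pi):=\{q-q\log q+q\,s(\xi_j)-\sigma^\top\mu\}/N$.

*Floor terms.* For each $i$, add a term with $m_j:=v_i$ and $h_j(\pi):=-\pi_i/H$, where $\Pi_j$ is the segment from $0$ to $v_i$ on the $i$th axis. Then $\Psi_j(y)=v_i(-1/H-y_i)_+$.

These choices satisfy Assumption 1, and $m\le3H+3A\le4H$.

**Proposition 5.** *Let $u=\phi+\sigma\circ y$. Then $F(y)\ge\hat f(u\vee\underline\phi)$. If $u\ge\underline\phi$, then each grid term satisfies $\Psi_j(y)=N^{-1}e^{\varphi(\xi_j)-\operatorname{cef}[u](\xi_j)}$, and $F(y)=\hat f(u)$.*

### 3.2 Smoothing with local temperatures

Algorithm 1 applies to any problem (4) satisfying Assumption 1. Define
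$$\Gamma:=\log\frac{m}{\min_iv_i},\quad\kappa:=16(\Gamma+1),\quad w_{ji}:=\frac{m_jv_i}{m},\quad\omega_{ji}(p):=p\log\frac p{w_{ji}}-p+w_{ji}\ge0.$$
We smooth $\Psi_j$ with the entropies $\omega_{ji}$. The weight of $\omega_{ji}$, which we call its temperature, is a sum $R_i+\rho_j$. Both parts start at a small value $r$ and never decrease.

> **Algorithm 1** (accelerated smoothing with local temperatures)
>
> *Input:* a problem (4), $r>0$ and $T\in\mathbb N$. Set $S=G=0\in\mathbb R^n$, and $R_i=\rho_j=r$ for all $i,j$.
>
> For $t=1,\dots,T$:
>
> 1. Set $z_i=\dfrac{r^2}{4R_i}\sinh G_i$ for each $i$, and $Y=S+z$.
> 2. For each $j$, compute
> $$\pi_j=\operatorname*{argmax}_{\pi\in\Pi_j}\Big\{t\,h_j(\pi)-\pi^\top Y-\sum_i(R_i+\rho_j)\,\omega_{ji}(\pi_i)\Big\}.\tag{5}$$
> 3. For each $i$, set $D_i=\sum_j\pi_{ji}$ and $\gamma_i=\min(D_i/v_i-1,\,1)$.
>    - If $D_i\le2v_i$, set $o_{ji}=0$ for all $j$, and $b_i=R_i\gamma_i/4$.
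>    - Otherwise, remove a total of $D_i-2v_i$ from the masses $(\pi_{ji})_j$, exhausting them in increasing order of $\rho_j$. Let $o_{ji}$ be the amount removed from $\pi_{ji}$, and set $b_i=R_i+\max\{\rho_j:o_{ji}>0\}$.
> 4. Update, in this order,
> $$S\leftarrow Y+b,\quad G\leftarrow G+\frac\gamma\kappa,\quad R_i\leftarrow R_i\vee re^{|G_i|/2},\quad\rho_j\leftarrow\rho_j\Big(1+\frac{\|o_j\|_1}{\kappa m_j}\Big).$$
>
> *Return* $\hat y=(S+\Gamma R)/T$.

Here $z$ is a momentum step and $b$ is a gradient correction. The temperature $R_i$ rises when coordinate $i$ needs to move quickly. The temperature $\rho_j$ rises when term $j$ contributes to a very large partial derivative, which encourages that term to spread its mass over more coordinates.

For a grid term, (5) is a separable concave maximization in $(\mu,q)\ge0$ with $d+2$ linear constraints. It takes the place of the quadratic program in the Nesterov smoothing scheme of CMS, which has $d+1$ such constraints. For a floor term, (5) has a closed-form solution. The other steps need one sort and $O(n|J|)$ arithmetic operations.

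### 3.3 Restarting

Algorithm 2 is the complete method. Its parameters $c_1$ and $c_2$ are sufficiently large universal constants.

> **Algorithm 2** (computing the log-concave MLE)
>
> *Input:* the data and $\varepsilon,\delta\in(0,1)$. Set $\phi=0$.
>
> For $k=0,1,\dots,\lceil\log_2(2/\varepsilon)\rceil$, set $\tau=2^{-k}$ and $\eta=\tau/H$. Run the following stage $\lceil2AH\rceil$ times if $k=0$, and $\lceil4H\rceil$ times otherwise.
>
> 1. Draw $N=\lceil c_1H^2\eta^{-1}\{n\Lambda+\log(1/\delta)\}\rceil$ independent points from $p_\phi$, and form $F$ as in Section 3.1.
> 2. Obtain $\hat y$ from Algorithm 1, with $r=\sqrt\eta$ and $T=\lceil c_2H\Lambda^3/\sqrt\eta\,\rceil$.
> 3. Replace $\phi$ by $\phi^+:=(\phi+\sigma\circ\hat y)\vee\underline\phi$.
> 4. If $\bar\phi-\min_i\phi_i>2A$, reset $\phi$ to $0$.
>
> *Return* $\hat\phi=\phi$.

The objects $p_\phi$, $\sigma$ and $F$ are unchanged when a constant is added to $\phi$. The algorithm therefore never needs $I(\phi)$, and we may assume that $I(\phi)=1$ when analyzing a stage.

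The grids can be drawn exactly with the operations used by CMS, namely uniform draws from $C_n$ and the LP (1). Accept a uniform point $\xi$ with probability $e^{A-s(\xi)}$. By Step 4 and (7) below, the acceptance rate is at least $e^{-1}(2An)^{-d}$. Hence a single batch of $\lceil2e(2An)^dN\rceil$ LPs yields the grid with probability at least $1-e^{-N/4}$. For comparison, the variance bound of CMS exceeds $(2n)^{2d}$.

When $d$ is large, one can instead use the log-concave samplers of Lovász and Vempala (2006), which need only evaluations of (1). Their cost is polynomial in $d$ and in the logarithms of an aspect ratio and of the inverse total variation error. Approximate sampling increases the failure probability below by at most the sum of these errors.

### 3.4 Related literature

Applying smoothing to $f$ is the idea of CMS, and entropic smoothing is due to Nesterov (2005). Axelrod et al. (2019) also sample from the current density. Restarting under a growth condition goes back to Nemirovskii and Nesterov (1985).

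Algorithm 1 follows Allen-Zhu and Orecchia (2015) in using a gradient step to pay for a mirror step with truncated gradients. Its hyperbolic sine update comes from the $\mathrm{EG}^\pm$ algorithm of Kivinen and Warmuth (1997). The dependence on a running maximum adapts the insurance strategies of Dawid et al. (2011). The resulting bound holds for all comparison points at once, as in parameter-free online learning (Orabona and Pál, 2016).

For optimal transport, which has a dual of the form (4), Jambulapati et al. (2019) obtained a $1/T$ rate governed by a supremum norm. A supremum norm would not suffice here, because the move in Proposition 3 is small only on average. The two families of temperatures allow us to replace it by averages.

## 4 Analysis of the optimization error

By an iteration we mean one pass through the loop of Algorithm 1. Like CMS, we treat the subproblems as solved exactly. Our main result is the following.

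**Theorem 1.** *For every data set as in Section 1 and all $\varepsilon,\delta\in(0,1)$, the output of Algorithm 2 satisfies*
$$\mathbb P\{\mathcal E(\hat\phi)\le\varepsilon\}\ge1-\delta\qquad\text{and}\qquad\mathbb E\,\mathcal E(\hat\phi)\le\varepsilon+3A\delta.$$
*The total number of iterations is*
$$O\Big(\big(d^{5/2}\varepsilon^{-1/2}+d^{7/2}\big)\Lambda^{13/2}\Big).$$
*The algorithm draws $O(d^2\Lambda^2)$ grids, each of size $O\big(d^3\Lambda^4\{n+\log(1/\delta)\}/\varepsilon\big)$.*

Equivalently, after a burn-in of $\tilde O(d^{7/2})$ iterations, a budget of $T$ iterations gives error $\tilde O(d^5/T^2)$. Table 1 compares this with earlier bounds.

| Method | Iterations for accuracy $\varepsilon$ |
|---|---|
| Axelrod et al. (2019) | $n^4d^2\,\varepsilon^{-2}$ |
| CMS, Theorem 1 | $C_{n,d}\,\varepsilon^{-1}$, with $C_{n,d}\ge n^{(d+3)/2}$ |
| Algorithm 2 | $d^{5/2}\,\varepsilon^{-1/2}+d^{7/2}$ |

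*Table 1: Iteration bounds, with logarithmic factors omitted.*

General-purpose methods also have iteration bounds that are polynomial in $n$. The highly parallel method of Bubeck et al. (2019) uses $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds for a 1-Lipschitz convex function on the unit ball. Cutting-plane methods (Vaidya, 1996) use $\tilde O(n)$ exact subgradients. For fixed $d$, this is fewer than in Theorem 1 only when $\varepsilon$ is below about $n^{-2}$. At the statistical accuracy $\varepsilon=n^{-2/(d+1)}$, Theorem 1 requires $\tilde O(n^{1/(d+1)})$ iterations for fixed $d\geq 2$.

The total number of subproblems (5) is $\tilde O(\mathrm{poly}(d)\,n\,\varepsilon^{-3/2})$, while the corresponding count in CMS grows like $\varepsilon^{-2}$. We do not claim that either of our counts is optimal. The numerical constants are large, and we make no claim about practical running times.

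Theorem 1 rests on the following guarantee for Algorithm 1.

**Theorem 2.** *Let Assumption 1 hold, and put $\zeta(x):=r+2x\log(1+32x/r)$. For every $y\in\mathbb R^n$ and all $M_j\ge0$, the output of Algorithm 1 satisfies*
$$F(\hat y)\le v^\top y+\sum_j\Psi_j(y\wedge M_j\mathbf 1)+\frac\kappa T\Big\{\sum_iv_i\,\zeta(|y_i|)+\sum_jm_j\,\zeta(M_j)\Big\}.$$

The algorithm does not need to know $y$ or the $M_j$. Apart from powers of $d$ and $\Lambda$, Proposition 3 makes the expression in braces of order $\sqrt\eta$. A decrease of order $\eta$ therefore takes about $\eta^{-1/2}$ iterations.

Finally, Proposition 2 converts Theorem 1 into a bound on the estimator itself. The corresponding $L_2$ bound in Theorem 3 of CMS has a constant that is exponential in $n$.

**Corollary 1.** *With probability at least $1-\delta$,*
$$\mathrm{KL}(\hat p_n,p_{\hat\phi})\le\varepsilon\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\big|\hat\phi_i+\log I(\hat\phi)-\phi_i^*\big|\le92d\sqrt\varepsilon.$$

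## Appendix A: Proofs

### A.1 Proofs of Propositions 1 and 2

We use two consequences of convexity.

**Lemma 1.** *Let $g$ be continuous and convex on a convex body $B\subset\mathbb R^d$, with $\min_Bg=0$. Let $P$ be the distribution on $B$ with density proportional to $e^{-g}$.*

*(a) For $\theta\in(0,1]$, we have $\int_Be^{-\theta g}\le\theta^{-d}\int_Be^{-g}$. In particular, $\int e^{g/2}dP\le2^d$ and $\int g\,dP\le2d$.*

*(b) Let $x\in B$, $0<\theta\le1/\{2d+g(x)\}$ and $\Theta\xi:=(1-\theta)\xi+\theta x$. For every Borel set $V\subseteq B$ and measurable $h\ge0$,*
$$\int_Vh(\Theta\xi)\,dP(\xi)\le e\int_{\Theta V}h\,dP.\tag{6}$$

*Proof.* (a) If $g(x)=0$, then $g((1-\theta)x+\theta\xi)\le\theta g(\xi)$, and a change of variables gives the first claim. For the other two, take $\theta=1/2$ and apply Jensen's inequality.

(b) We have $g(\Theta\xi)\le g(\xi)+\theta g(x)$. Since $\theta\le1/2$, the Jacobian satisfies $(1-\theta)^d\ge e^{-2d\theta}$. Hence $(1-\theta)^de^{-g(\Theta\xi)}\ge e^{-1}e^{-g(\xi)}$, and a change of variables gives (6). ∎

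*Proof of Proposition 1.* (a) The first claim is Lemma 1(a). With $u:=\phi-a\mathbf 1$, the same lemma gives $I(u/2)\le2^dI(u)$. Therefore
$$0\le\mathcal E(u/2)\le\mathcal E(\phi)-\bar u/2+d\log2,$$
which proves the second claim.

(b) Applying (a) to $\phi^*$ gives $\min_i\phi_i^*\ge\bar\phi^*-2d=\bar\phi-\mathcal E(\phi)-2d$, and $\bar\phi\ge a$.

(c) If $\min_iu_i=0$ and $\max_iu_i\le L$, where $L\ge1$, then Lemma 1(a) gives
$$e^{-1}\operatorname{vol}(C_n)\le I(u/L)\le L^dI(u).\tag{7}$$
By (a), this applies to $u:=\phi^*-(\min_i\phi^*_i)\mathbf 1$ with $L=2nd$. Since $\log I(u)=\min_i\phi_i^*\le\bar\phi^*$, we obtain $\mathcal E(0)=\log\operatorname{vol}(C_n)-\bar\phi^*\le1+d\log L$. ∎

A *cell* of $u\in\mathbb R^n$ is a $d$-dimensional set $B=\{x\in C_n:\operatorname{cef}[u](x)=\ell_B(x)\}$, where $\ell_B$ is an affine minorant of $\operatorname{cef}[u]$. The cells are finitely many polytopes with disjoint interiors, and they cover $C_n$. Since $\ell_B(x_i)\le\operatorname{cef}[u](x_i)\le u_i$ for every $i$, any solution $\alpha$ of the LP (1) for $u$ at a point of $B$ satisfies
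$$\alpha_i>0\quad\Longrightarrow\quad u_i=\ell_B(x_i)\ \text{ and }\ x_i\in B.\tag{8}$$

*Proof of Proposition 2.* Write $\mathcal E:=\mathcal E(\phi)$ and $g:=\operatorname{cef}[\phi]-\operatorname{cef}[\phi^*]$, and let $X\sim\hat p_n$. By Section 2 of CMS, the subgradients of $f$ at $\phi^*$ are the vectors $n^{-1}\mathbf 1-\mathbb E\alpha(X)$, where $\alpha(x)$ is a measurable choice of solution to (1) for $\phi^*$. As $0\in\partial f(\phi^*)$, there is such a choice with $\mathbb E\alpha(X)=n^{-1}\mathbf 1$. This is a form of the convex ordering of Dümbgen et al. (2011). It follows that
$$\mathcal E=\bar\phi-\bar\phi^*=\mathbb E\,\alpha(X)^\top(\phi-\phi^*)\ge\mathbb Eg(X)=\mathrm{KL}(\hat p_n,p_\phi).$$
By $\log x\le x-1$ and Pinsker's inequality, $\mathbb E\,g(X)_-\le\int(p_\phi-\hat p_n)_+\le\sqrt{\mathcal E/2}$. Hence
$$\mathbb E|g(X)|\le\mathcal E+\sqrt{2\mathcal E}.\tag{9}$$

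Fix a cell $B$ of $\phi^*$. Put $\ell:=\ell_B-\min_B\ell_B$ and $g_B:=\mathbb E(|g(X)|\mid X\in B)$. Suppose that $x\in B$ and $\alpha_i(x)>0$. Let $\theta:=1/\{2d+\ell(x_i)\}$ and $\Theta\xi:=(1-\theta)\xi+\theta x_i$. The function $g$ is convex on $B$, so (8) gives, for every $\xi\in B$,
$$\phi_i^*-\phi_i\le-g(x_i)\le\frac{|g(\xi)|+|g(\Theta\xi)|}{\theta}.$$
Average over $\xi$ under the law of $X$ given $X\in B$, and apply (6). This gives $(\phi_i^*-\phi_i)_+\le4g_B\{2d+\ell(x_i)\}$. Since $\ell$ is affine,
$$\sum_i\alpha_i(x)(\phi_i^*-\phi_i)_+\le4g_B\{2d+\ell(x)\}\qquad\text{for }x\in B.$$
Lemma 1(a) gives $\mathbb E(\ell(X)\mid X\in B)\le2d$. Integrating and summing over cells, we find that $n^{-1}\sum_i(\phi_i^*-\phi_i)_+\le16d\,\mathbb E|g(X)|$. Finally, by (9),
$$\frac1n\|\phi-\phi^*\|_1=\mathcal E+\frac2n\sum_i(\phi_i^*-\phi_i)_+\le\mathcal E+32d\big(\mathcal E+\sqrt{2\mathcal E}\big)\le46d\big(\mathcal E+\sqrt{\mathcal E}\big).\qquad∎$$

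### A.2 Proof of Proposition 3

**Lemma 2.** *(a) If $f(u')\le f\big((u+u')/2\big)$, then $d_{\rm H}^2(u,u')\le f(u)-f(u')$.*

*(b) In the setting of (2), every $u\ge\underline\phi$ satisfies $\operatorname{cef}[u]\ge\varphi-1$ on $\mathcal K$ and $\int_{C_n\setminus\mathcal K}e^{-\operatorname{cef}[u]}\le\eta/100$.*

*Proof.* (a) By (1), $\operatorname{cef}[u](x)$ is concave in $u$. Thus
$$2I\big((u+u')/2\big)\le2\int e^{-(\operatorname{cef}[u]+\operatorname{cef}[u'])/2}=I(u)+I(u')-d_{\rm H}^2(u,u').$$
Adding the linear terms gives $2f(u')\le f(u)+f(u')-d_{\rm H}^2(u,u')$.

(b) The vector $\underline\phi$ differs from $(1-1/H)\phi$ by a constant, so $\operatorname{cef}[u]\ge\operatorname{cef}[\underline\phi]=\varphi-s/H$. This proves the first claim. Outside $\mathcal K$ we have $s/H\le s/4\le s/2-H/4$. By Proposition 1(a), the integral is therefore at most
$$2^de^{A/2-H/4}\le e^{A-H/4}=\frac\varepsilon{400}e^{-H/8}\le\frac\varepsilon{400H}\le\frac\eta{100}.\qquad∎$$

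*Proof of Proposition 3.* Let $P$ be the distribution with density $p_\phi=e^{-\varphi}$. Since $2d+\varphi(x_i)-a\le\sigma_i$, inequality (6) holds for $P$ with $x=x_i$ whenever $\theta\le1/\sigma_i$. There are three steps.

**Step 1: moving towards $\phi^*$.** The function $\lambda\mapsto f(\phi+\lambda(\phi^*-\phi))$ is continuous, convex and non-increasing on $[0,1]$. Its total decrease is $\mathcal E(\phi)\ge\eta$. Choose $\lambda$ so that $u:=\phi+\lambda(\phi^*-\phi)$ has $f(u)=f(\phi)-\eta$. Convexity gives $\lambda\le\eta/\mathcal E(\phi)\le1/H$, so $u\ge\underline\phi$ by (3). Lemma 2(a) and Proposition 2 give
$$d_{\rm H}^2(u,\phi)\le\eta,\qquad\frac1n\|u-\phi\|_1\le46d\eta(1+\tau^{-1/2})\le92d\sqrt\eta.\tag{10}$$
Set $u^\circ:=u\wedge(\phi+2000\sigma)$. This vector lies in the required range and satisfies (b).

**Step 2: the cost of clipping.** Let $g:=\operatorname{cef}[u^\circ]-\varphi$. Since $u^\circ\le u$, the first bound in (10) implies that
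$$P(g>4)\le\frac{\eta}{(1-e^{-2})^2}\le2\eta.$$
Call a cell $B$ of $u^\circ$ *clipped* if $\ell_B(x_i)=\phi_i+2000\sigma_i$ for some $x_i\in B$. On any other cell, (8) shows that a solution of (1) for $u^\circ$ uses only indices with $u_i^\circ=u_i$. Hence $\operatorname{cef}[u^\circ]=\operatorname{cef}[u]$ there.

Fix a clipped cell $B$ and a corresponding index $i$. Put
$$V_B:=\{x\in B\cap\mathcal K:g(x)\le4\},\qquad\theta:=\frac1{400\sigma_i},\qquad\Theta x:=(1-\theta)x+\theta x_i.$$
For $1\le k\le400$, we have $\Theta^kx=(1-\theta_k)x+\theta_kx_i$ with $\theta\le\theta_k\le1/\sigma_i$. The function $g$ is concave on $B$, is at least $-1$ on $\mathcal K$, and satisfies $g(x_i)\ge2000\sigma_i$. So for $x\in V_B$,
$$g(\Theta^kx)\ge-(1-\theta_k)+2000\theta_k\sigma_i>4.$$
In particular, $\Theta^kV_B$ does not meet $V_B$. As $\Theta$ is injective, the sets $\Theta V_B,\dots,\Theta^{400}V_B$ are pairwise disjoint subsets of $B\cap\{g>4\}$. By (6), each has probability at least $P(V_B)/e$. Thus $P(V_B)\le(e/400)P(B\cap\{g>4\})$.

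We now bound the integral of $e^{-\operatorname{cef}[u^\circ]}$ over the clipped cells, treating $C_n\setminus\mathcal K$, the sets $V_B$ and the set $\{g>4\}$ separately. By Lemma 2(b),
$$I(u^\circ)-I(u)\le\frac\eta{100}+\Big(\frac{e^2}{400}+e^{-4}\Big)P(g>4)\le\frac\eta{10}.$$
This proves (a). Also, $d_{\rm H}^2(u^\circ,u)\le I(u^\circ)-I(u)$, so (10) and the triangle inequality give $d_{\rm H}^2(u^\circ,\phi)\le2\eta$. Since $|g|\wedge1\le3|1-e^{-g/2}|$, the Cauchy–Schwarz inequality yields
$$\int(|g|\wedge1)\,dP\le3\sqrt{2\eta}.\tag{11}$$

**Step 3: the function $M$.** On the interior of a cell $B$ of $u^\circ$, define
$$M:=\max_i\frac{(\ell_B(x_i)-\phi_i)_+}{\sigma_i},$$
and put $M:=0$ on cell boundaries. We have $M\le2000$ because $\ell_B(x_i)\le u_i^\circ$. For $x$ in the interior of $B$ and every $i$,
$$\ell_B(x_i)\le u_i^\circ\wedge\{\phi_i+M(x)\sigma_i\}\le u_i^\circ.$$
Taking envelopes at $x$ proves (c).

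To prove (d), divide the indices into the groups $\{i:2^{k-1}<\sigma_i\le2^k\}$. By (3), only $O(\Lambda)$ groups are non-empty. Fix one of them and let $\theta:=2^{-k}$. For each cell $B$, let $i(B)$ maximize $\ell_B(x_i)-\phi_i$ over the group. On the interior of $B$, put
$$M^{(k)}:=\theta\big(\ell_B(x_{i(B)})-\phi_{i(B)}\big)_+,\qquad\Theta x:=(1-\theta)x+\theta x_{i(B)}.$$
Because $\operatorname{cef}[u^\circ]\ge\ell_B$ and $\varphi$ is convex,
$$g(\Theta x)\ge(1-\theta)g(x)+\theta\{\ell_B(x_{i(B)})-\phi_{i(B)}\}.$$
Hence
$$M^{(k)}(x)\le|g(x)|+|g(\Theta x)|.\tag{12}$$

We claim that the interiors of distinct cells have disjoint images under $\Theta$. The argument is the one used for displacement interpolation by McCann (1997). Let $x$ and $x'$ be interior to cells $B\ne B'$, and let $\ell:=\ell_B-\ell_{B'}$. This affine function is not identically zero, is non-negative on $B$ and is non-positive on $B'$. Therefore $\ell(x)>0>\ell(x')$. Adding the inequalities that express the maximality of $i(B)$ and $i(B')$ gives $\ell(x_{i(B)})\ge\ell(x_{i(B')})$. So $\ell(\Theta x)>\ell(\Theta x')$, which proves the claim.

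We may thus apply (6) with $h=|g|\wedge1$ to each cell and sum. With (11) and (12), this gives
$$\int(M^{(k)}\wedge1)\,dP\le3(1+e)\sqrt{2\eta}.$$
Finally, $M\le2\max_kM^{(k)}$ and $M\le2000$, so $M\le4000\sum_k(M^{(k)}\wedge1)$. Part (d) follows. ∎

### A.3 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Let $\mathcal U:=\{u\ge\underline\phi:\bar u\le\bar\phi+2\}$. By (3), $\sum_i(u_i-\underline\phi_i)\le3n$ on $\mathcal U$, so $\mathcal U$ lies in a cube of side $3n$. For $u\in\mathcal U$, put
$$Z_u:=\big(e^{\varphi-\operatorname{cef}[u]}-1\big)\mathbb 1_{\mathcal K}.$$
By Lemma 2(b), $|Z_u|\le2$ and $|Z_u-Z_{u'}|\le e\|u-u'\|_\infty$ for $u,u'\in\mathcal U$. Write $P$ and $P_N$ for averages under $p_\phi$ and over the $N$ grid points. The same lemma gives
$$|\hat\Delta(u)-\Delta(u)|\le|P_NZ_u-PZ_u|+\eta/100.\tag{13}$$

Let $\lambda:=1/(3000H^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, Chernoff's bound gives, for fixed $u$,
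$$\mathbb P\big(|P_NZ_u-PZ_u|>\lambda PZ_u^2+\eta/250\big)\le2e^{-\lambda N\eta/250}.$$
The set $\mathcal U$ contains an $(\eta/2000)$-net in the supremum norm with at most $(1+6000n/\eta)^n$ points. Take a union bound over this net and use the Lipschitz property of $Z_u$. With the stated probability,
$$|P_NZ_u-PZ_u|\le\lambda PZ_u^2+\eta/100\qquad\text{for all }u\in\mathcal U.\tag{14}$$

By Lemma 2(b), $PZ_u^2\le(1+\sqrt e)^2d_{\rm H}^2(u,\phi)$. The triangle inequality and Lemma 2(a), with $u'=\phi^*$, give
$$d_{\rm H}^2(u,\phi)\le2\{f(u)-f(\phi^*)\}+2\mathcal E(\phi)=4\mathcal E(\phi)+2\Delta(u).$$
Since $\mathcal E(\phi)\le A\tau\le H^2\eta$, we obtain
$$\lambda PZ_u^2\le15\lambda\{2\mathcal E(\phi)+|\Delta(u)|\}\le0.01\eta+0.01|\Delta(u)|.$$
Combining this with (13) and (14) completes the proof. ∎

*Proof of Proposition 5.* For a grid term,
$$N\{h_j(\pi)-\pi^\top y\}=q-q\log q+q\varphi(\xi_j)-\mu^\top u.$$
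First omit the constraint $\sigma^\top\mu\le3H$. The maximum is then attained at $\mu=q\alpha$, where $\alpha$ solves (1) for $u$ at $\xi_j$ and $q=e^{\varphi(\xi_j)-\alpha^\top u}$. Its value is this $q$.

Suppose that $u\ge\underline\phi$, and let $L:=\alpha^\top\sigma\ge s(\xi_j)\ge2$. Then $\alpha^\top u-\varphi(\xi_j)\ge(1-1/H)L-s(\xi_j)$. The function $x\mapsto xe^{-(1-1/H)x}$ decreases on $[2,\infty)$, so
$$\sigma^\top\mu=qL\le Le^{s(\xi_j)-(1-1/H)L}\le s(\xi_j)e^{s(\xi_j)/H}\le3H.$$
The omitted constraint therefore holds, which proves the formula for $\Psi_j$. The floor terms vanish, so $F(y)=\hat f(u)$.

For general $y$, let $y':=y\vee(-\mathbf 1/H)$. The linear term and the floor terms of $F(y)$ sum to $v^\top y'$, and every $\Psi_j$ is non-increasing in each coordinate. Hence $F(y)\ge F(y')=\hat f(u\vee\underline\phi)$. ∎

### A.4 Proof of Theorem 2

A superscript $t$ on $G$, $R$ or $\rho$ denotes its value at the start of iteration $t$. On $z$, $\gamma$ or $o$, it denotes the value computed in that iteration. We write $S^t$ for the value of $S$ at the end of iteration $t$, with $S^0=0$. Define $\Omega_j^0:=0$, and $\Omega_j^t(\pi):=\sum_i(R_i^t+\rho_j^t)\omega_{ji}(\pi_i)$ for $t\ge1$. The proof tracks the potential
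$$\mathcal F_t(S):=v^\top S+\sum_j\max_{\pi\in\Pi_j}\{t\,h_j(\pi)-\pi^\top S-\Omega_j^t(\pi)\}.$$
Throughout, $\pi_j$ is the solution of (5), before any mass is removed. The first lemma measures the progress made by the correction $b$.

**Lemma 3.** *In iteration $t$, with superscripts omitted and $c_{ji}:=R_i+\rho_j$,*
$$\mathcal F_t(Y+b)\le\mathcal F_t(Y)-\frac18\sum_iv_iR_i\gamma_i^2-\frac18\sum_{i,j}c_{ji}o_{ji}.$$

*Proof.* Let $Q_j$ be the objective in (5), and let $\pi\in\Pi_j$. Apply first-order optimality along the segment from $\pi_j$ to $\pi$, and use the concavity of $h_j$. This gives
$$Q_j(\pi)\le Q_j(\pi_j)-\sum_ic_{ji}\Big(\pi_i\log\frac{\pi_i}{\pi_{ji}}-\pi_i+\pi_{ji}\Big).$$
Coordinates with $\pi_{ji}=0$ can be omitted: since $\omega_{ji}'(0+)=-\infty$, they vanish throughout $\Pi_j$. Subtract $\pi^\top b$, and maximize the right-hand side over each $\pi_i\ge0$ separately. We obtain
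$$\mathcal F_t(Y+b)\le\mathcal F_t(Y)-\sum_iU_i,\qquad U_i:=\sum_jc_{ji}\pi_{ji}\big(1-e^{-b_i/c_{ji}}\big)-v_ib_i.$$

Suppose that $D_i\le2v_i$. Then $|b_i|\le R_i\le c_{ji}$. Using $1-e^{-x}\ge x-x^2$ for $|x|\le1$, we get
$$U_i\ge v_i\gamma_ib_i-2v_ib_i^2/R_i=v_iR_i\gamma_i^2/8.$$

Suppose instead that $D_i>2v_i$, so that $\gamma_i=1$ and $b_i\ge R_i$. For $b,c>0$, we have $c(1-e^{-b/c})\ge(1-e^{-1})(b\wedge c)$. The mass that is not removed totals $2v_i$ and has $c_{ji}\ge b_i$. The removed mass has $c_{ji}\le b_i$. Hence
$$U_i\ge(1-2e^{-1})v_ib_i+(1-e^{-1})\sum_jc_{ji}o_{ji}\ge\frac18v_iR_i+\frac18\sum_jc_{ji}o_{ji}.\qquad∎$$

The second lemma shows that the updates pay for the final temperatures.

**Lemma 4.** *For all $i$, $j$, $y_i\in\mathbb R$ and $M_j\ge0$, we have $|z_i^t|\le R_i^t/8$ and*
$$\sum_{t=1}^T\Big\{\gamma_i^t(y_i-z_i^t)-\frac{R_i^t(\gamma_i^t)^2}8\Big\}+\frac\kappa{16}R_i^{T+1}\le\kappa\,\zeta(|y_i|),\tag{15}$$
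$$\sum_{t=1}^T\Big(M_j-\frac{\rho_j^t}8\Big)\frac{\|o_j^t\|_1}{m_j}+\frac\kappa{16}\rho_j^{T+1}\le\kappa\,\zeta(M_j).\tag{16}$$

*Proof.* For $x\ge0$ and $L>0$, we have $\log(L/r)\le\log(1+32x/r)+L/(r+32x)$. Therefore
$$2x\log(L/r)-L/16+r\le\zeta(x).\tag{17}$$

Fix $i$ and drop it from the notation. Since $e^{|G^t|}\le(R^t/r)^2$, we have $|z^t|\le R^t/8$ and
$$0\le W^t:=\frac{r^2}{4R^t}\cosh G^t\le\frac{R^t}4.$$
If $R^{t+1}>R^t$, then $e^{|G^{t+1}|}=(R^{t+1}/r)^2$, so $W^{t+1}\ge R^{t+1}/8$. Whether or not $R$ increases, it follows that
$$W^{t+1}+\frac{R^{t+1}-R^t}8\le\frac{R^{t+1}}{R^t}W^{t+1}=\frac{r^2}{4R^t}\cosh\Big(G^t+\frac{\gamma^t}\kappa\Big)\le W^t+\frac{z^t\gamma^t}\kappa+\frac{R^t(\gamma^t)^2}{4\kappa^2}.$$
The last step uses $e^x\le1+x+x^2$ for $|x|\le1$. Summing over $t$, with $W^1=r/4$ and $\kappa\ge2$, gives
$$\sum_t\Big\{z^t\gamma^t+\frac{R^t(\gamma^t)^2}8\Big\}\ge\frac\kappa8(R^{T+1}-3r).$$
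Also, $|\sum_t\gamma^t|=\kappa|G^{T+1}|\le2\kappa\log(R^{T+1}/r)$. Now (15) follows from (17).

Next fix $j$, and let $\beta^t:=\|o_j^t\|_1/m_j\in[0,1]$. The update of $\rho_j$ gives
$$\sum_t\rho_j^t\beta^t=\kappa(\rho_j^{T+1}-r),\qquad\sum_t\beta^t\le2\kappa\log(\rho_j^{T+1}/r),$$
where we used $\log(1+x)\ge x/2$ on $[0,1]$. Another application of (17) gives (16). ∎

*Proof of Theorem 2.* Put $F^\circ:=v^\top y+\sum_j\Psi_j(y\wedge M_j\mathbf 1)$, and consider iteration $t$. The temperatures never decrease, so $\Omega_j^t\ge\Omega_j^{t-1}$. Using $\pi_j$ as a candidate in the $j$th maximum of $\mathcal F_{t-1}(S^{t-1})$, we obtain
$$\mathcal F_t(Y)\le\mathcal F_{t-1}(S^{t-1})+v^\top z+\sum_j\{h_j(\pi_j)-\pi_j^\top z\}.$$
By the definition of $\Psi_j$, and since $0\le o_j\le\pi_j$,
$$h_j(\pi_j)\le\Psi_j(y\wedge M_j\mathbf 1)+(\pi_j-o_j)^\top y+M_j\|o_j\|_1.$$
Moreover, $\sum_j(\pi_{ji}-o_{ji})=v_i(1+\gamma_i)$. Therefore
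$$\mathcal F_t(Y)-\mathcal F_{t-1}(S^{t-1})\le F^\circ+\sum_iv_i\gamma_i(y_i-z_i)+\sum_jM_j\|o_j\|_1-\sum_{i,j}o_{ji}z_i.$$
Add the inequality of Lemma 3 and use $|z_i|\le R_i/8$. This gives
$$\mathcal F_t(S^t)-\mathcal F_{t-1}(S^{t-1})\le F^\circ+\sum_iv_i\Big\{\gamma_i(y_i-z_i)-\frac{R_i\gamma_i^2}8\Big\}+\sum_j\Big(M_j-\frac{\rho_j}8\Big)\|o_j\|_1.\tag{18}$$

It remains to remove the smoothing. Let $R$ and $\rho$ now denote the final temperatures. For $0\le p\le m_j$, we have $\omega_{ji}(p)\le\Gamma p+w_{ji}$. Since $\sum_iw_{ji}\le m_j$, every $\pi\in\Pi_j$ satisfies
$$\Omega_j^T(\pi)\le\Gamma\pi^\top R+\sum_iw_{ji}R_i+(\Gamma+1)m_j\rho_j.$$
As $T\hat y=S^T+\Gamma R$, $\sum_jw_{ji}=v_i$ and $\Gamma+1=\kappa/16$, it follows that
$$TF(\hat y)\le\mathcal F_T(S^T)+\frac\kappa{16}\Big(\sum_iv_iR_i+\sum_jm_j\rho_j\Big).$$
Sum (18) over $t$, noting that $\mathcal F_0(0)=0$, and apply (15) and (16). Dividing by $T$ completes the proof. ∎

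### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We first analyze one stage, and then combine the stages.

**Step 1: one stage.** Condition on the past, and suppose that the current vector satisfies
$$\mathcal E(\phi)\le\min(A-2d,\,A\tau).\tag{19}$$
Normalize it so that $I(\phi)=1$. We show that, with high probability,
$$\mathcal E(\phi^+)\le\max\{\mathcal E(\phi)-\eta/2,\ 2\tau\}.\tag{20}$$

We work on the event of Proposition 4. If $\mathcal E(\phi)\ge\tau$, take $u^\circ$ and $M$ from Proposition 3, and require also that
$$\frac1N\sum_{j=1}^NM(\xi_j)\le\int Mp_\phi+2000\sqrt\eta=O(\Lambda\sqrt\eta).\tag{21}$$
By Hoeffding's inequality, (21) fails with probability at most $e^{-2N\eta}$. Almost surely, Proposition 3(c) holds at every $\xi_j$. There are $O(H^2)=e^{O(\Lambda)}$ stages, and $\log(n/\eta)=O(\Lambda)$. So if $c_1$ is large enough, the conditional failure probability is at most $\delta$ divided by the number of stages.

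Since $\|v\|_1\le m\le4H$ and $\min_iv_i=A/n$, we have $\kappa=O(\Lambda)$. Since $r=\sqrt\eta$, we have $\zeta(x)=O(\sqrt\eta+\Lambda x)$ for $0\le x\le2000$.

Suppose first that $\mathcal E(\phi)\ge\tau$. Apply Theorem 2 with $y_i:=(u_i^\circ-\phi_i)/\sigma_i\in[-1/H,2000]$. Take $M_j:=M(\xi_j)$ for grid terms and $M_j:=0$ for floor terms. Each vector $y\wedge M_j\mathbf 1$ is at least $-\mathbf 1/H$, so Propositions 5 and 3(c) give
$$v^\top y+\sum_j\Psi_j(y\wedge M_j\mathbf 1)=\hat f(u^\circ).$$
Proposition 3(b) gives $\sum_iv_i|y_i|\le92d\sqrt\eta$, and (21) gives $\sum_jm_jM_j=O(H\Lambda\sqrt\eta)$. If $c_2$ is large enough, then
$$\hat f(\phi^+)\le F(\hat y)\le\hat f(u^\circ)+O\Big(\frac{H\Lambda^3\sqrt\eta}T\Big)\le\hat f(u^\circ)+0.1\eta.$$
Proposition 4 applies to $u^\circ$, because $\bar u^\circ\le f(u^\circ)\le\bar\phi+1$. With Proposition 3(a), it gives $\hat\Delta(u^\circ)\le-0.86\eta$, so $\hat\Delta(\phi^+)\le-0.76\eta$. It also applies to $\phi^+$, because $\bar\phi^+-\bar\phi\le\hat\Delta(\phi^+)+1$. We conclude that $\Delta(\phi^+)\le-\eta/2$.

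Suppose instead that $\mathcal E(\phi)<\tau$. Theorem 2 with $y=0$ and all $M_j=0$ gives $\hat\Delta(\phi^+)\le0.1\eta$ in the same way. Proposition 4 then gives $\Delta(\phi^+)\le\eta\le\tau$.

In both cases $\mathcal E(\phi^+)\le f(\phi^+)-f(\phi^*)=\mathcal E(\phi)+\Delta(\phi^+)$, and (20) follows.

**Step 2: combining the stages.** By a union bound, with probability at least $1-\delta$, every stage that starts with (19) satisfies (20). We argue by induction on this event.

Proposition 1(c) gives $\mathcal E(0)\le A-2d$. Since $2\le A-2d$, inequality (20) preserves this bound. By Proposition 1(a), the reset in Step 4 of Algorithm 2 is then not triggered. In particular, (19) holds throughout the stages with $k=0$, and these $\lceil2AH\rceil$ stages reduce $\mathcal E$ to at most $2$.

For $k\ge1$, the stages begin with $\mathcal E\le4\tau\le2$, which implies (19) because $A\ge4$. Inequality (20) preserves this bound, and $\lceil4H\rceil$ stages reduce it to $\mathcal E\le2\tau$. The last tolerance lies in $[\varepsilon/4,\varepsilon/2]$, so $\mathcal E(\hat\phi)\le\varepsilon$.

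On every outcome, Step 4 ensures that $u:=\hat\phi-(\min_i\hat\phi_i)\mathbf 1$ has $\bar u\le2A$. Since $I(u)\le I(0)$, we have $\mathcal E(\hat\phi)\le2A+\mathcal E(0)\le3A$. This gives the bound in expectation.

**Step 3: counting.** A stage with tolerance $\tau$ uses $O(H^{3/2}\Lambda^3\tau^{-1/2})$ iterations. The stages with $k=0$ contribute $O(H^{7/2}\Lambda^3)$ in total. The other stages contribute a geometric sum of order $H^{5/2}\Lambda^3\varepsilon^{-1/2}$. There are $O(H^2)$ grids, and $\eta\ge\varepsilon/(4H)$ bounds their sizes. Substituting $H=O(d\Lambda)$ gives the stated counts. ∎

*Proof of Corollary 1.* On the event $\mathcal E(\hat\phi)\le\varepsilon$, apply Proposition 2 to $\hat\phi+\log I(\hat\phi)\mathbf 1$ and use $\varepsilon\le\sqrt\varepsilon$. ∎
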